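\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\avg}{\mathrm{avg}}

\begin{document}
\title{The Price of a Second Chance: Enumeration Is Optimal for Personalized Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of a Second Chance}
\institute{}
\maketitle

\begin{abstract}
In personalized submodular maximization we choose two sets of at most $k$ out of $n$ items, and each of $m$ users takes the set that is better for her own monotone submodular function. Yuan and Tang obtain the ratio $1-1/e$ by trying all $2^m$ partitions of the users, and a weaker ratio by sampling partitions. We prove that the base $2$ cannot be improved: for $c<2$, no randomized algorithm attains $1-1/e$ with $c^m\,\mathrm{poly}(n,m)$ value queries. This is the endpoint of a trade-off. For every $p\in(1/2,1]$, the ratio $1-e^{-p}$ requires base at least $2p^p(1-p)^{1-p}$. A new algorithm nearly matches this bound in query complexity. Together these results determine the best ratio within $0.02$ for every base, and show that the logarithm of the optimal base for ratio $1-e^{-1/2}+\delta\le 1-1/e$ is $\Theta(\delta^2)$. We also show that $2$ is the optimal base at ratio $1-1/e$ for every fixed number $l\ge2$ of candidates. All bounds are unconditional.
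\end{abstract}

\section{Introduction}
Submodular functions describe utilities with diminishing returns, and the greedy algorithm maximizes a single monotone one within a factor of $1-1/e$ under a size constraint. A population of users has many such utilities $f_1,\dots,f_m$, and one set may serve them poorly. Yuan and Tang \cite{yt} proposed to prepare two candidates and let every user choose between them:
\[
\max_{S_1,S_2\subseteq\Omega:\ |S_1|,|S_2|\le k}\ \sum_{i\in[m]}\max\{f_i(S_1),f_i(S_2)\}.
\]
Once we know which users will take which candidate, the problem splits into two ordinary ones. Their enumeration algorithm therefore runs greedy on all $2^m$ partitions of the users, and has ratio $1-1/e$. Their sampling algorithm tries only $T$ random partitions. Its stated guarantee is $\frac12(1-1/e)+O(1/\sqrt m)$, however large $T$ is.

This leaves two questions. Is the factor $2^m$ necessary? If so, what ratio can a smaller exponential buy? Let $\base(\rho)$ be the infimum of all $c\ge1$ such that ratio $\rho$ can be attained with $c^m\,\mathrm{poly}(n,m)$ value queries, where $n=|\Omega|$. Our main result (Theorem \ref{thm:lower}) is
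\begin{equation}\label{eq:main}
\base(1-e^{-p})\ \ge\ 2p^p(1-p)^{1-p}\qquad\text{for all }p\in(1/2,1].
\end{equation}
In particular, $\base(1-1/e)=2$, so the base of the enumeration algorithm is optimal. Giving up a little in the ratio saves little: $\base(0.63)>1.93$ and $\base(0.6)>1.49$.

The bound (\ref{eq:main}) is close to optimal throughout. With the same base, one can attain the ratio $1-e^{-p}-0.02$ (Theorem \ref{thm:upper}). The bound also has the right order at both ends (Corollary \ref{cor}):
\[
\ln\base(1-e^{-1/2}+\delta)=\Theta(\delta^2),\qquad
2-\base(1-1/e-\delta)=\Theta(\delta\ln(1/\delta)).
\]
We do not determine the exact curve between the endpoints. Our new algorithm is economical in queries only, whereas the lower bound applies to running time as well. At the end of the paper we treat more than two candidates.

The hard instance contains a plausible pair of candidates for every balanced partition of the users. Each item carries the restriction of a partition to a small window of users, so there are far fewer items than partitions. A coverage function makes items redundant when they agree with any one partition on more than a $p$ fraction of their windows. We then remove this redundancy for one hidden partition. The main difficulty is to do so while keeping the functions submodular, and while preserving the exact answers to queries that are substantially correlated with the hidden partition.

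\subsection{Related Work}
For a single function, the greedy ratio $1-1/e$ \cite{nwf} is the best possible with polynomially many queries \cite{nw,vondrak}. This says nothing about the dependence on $m$ at or below that ratio. With additive utilities, our problem is the $2$-catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan \cite{kpr,dgk}. Feige \cite{feige} and Saket \cite{saket} ruled out approximation schemes for it under complexity assumptions. Additive functions can be read with $mn$ queries, so they cannot yield (\ref{eq:main}). Esmer et al.\ \cite{esmer} determine optimal bases of exponential-time approximation for subset minimization in an oracle model. We ask a question of the same form, but their exponent is the size of the ground set. The closest work is \cite{yt}, and we know of no earlier lower bound on the base for its problem.

Several of our tools are borrowed. Hiding a good solution behind a reference function goes back to \cite{nw,fmv}. Absorbing small violations of submodularity in a concave term follows Vondr\'ak \cite{vondrak}, and minimizing over supersets is a standard way to restore monotonicity \cite{lovasz}. Balcan and Harvey \cite{bh} construct submodular functions on which many nearly disjoint sets can be made good or bad independently; our candidate sets may overlap heavily. Lemma \ref{lem:quiet} is a form of the principle that sampling coordinates preserves the min-entropy rate \cite{nz,vadhan}, and we prove the form we need. Our algorithm combines the halving method \cite{littlestone} with an information-density argument from channel coding \cite{vh}.

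\section{Problem Formulation}
The input consists of a set $\Omega$ of $n$ items, an integer $k\le n$, and monotone submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb{R}_{\ge0}$ with $f_i(\emptyset)=0$. For a set function $g$ and distinct items $x,x'\notin S$, write
\[
\Delta_xg(S)=g(S+x)-g(S),\qquad \Delta_{xx'}g(S)=\Delta_xg(S+x')-\Delta_xg(S).
\]
For $x\in S$ we put $\Delta_xg(S)=0$. The function $g$ is monotone if all first differences are nonnegative, and submodular if all second differences are nonpositive.

\begin{center}
\framebox[0.75\textwidth][c]{
\begin{minipage}[t]{0.7\textwidth}
\small
$\textbf{P.0}$\quad $\max_{S_1,S_2\subseteq\Omega}\sum_{i\in[m]}\max\{f_i(S_1),f_i(S_2)\}$\\
subject to $|S_1|\le k$, $|S_2|\le k$.
\end{minipage}}
\end{center}

Let $OPT$ be the optimal value. A query $(i,S)$ returns $f_i(S)$. Queries may be adaptive and of any size, and computation is free. A randomized algorithm has ratio $\rho$ if its expected value is at least $\rho\cdot OPT$ on every instance. Thus $\base(\rho)$ is the infimum of all $c\ge1$ for which some algorithm of ratio $\rho$ always makes $O(c^m(n+m)^d)$ queries, for some constant $d$. We put
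\[
\rho_0=1-e^{-1/2},\qquad \rho_1=1-1/e,\qquad I(p)=\ln\big(2p^p(1-p)^{1-p}\big).
\]
The function $I$ increases continuously from $I(1/2)=0$ to $I(1)=\ln2$. We write $t_+=\max\{t,0\}$.

\section{Lower Bound for Large $m$}
Fix $p\in(1/2,1)$, a number $0<\epsilon\le1/10$ with $p+2\epsilon<1$, and an integer $q\ge3$. We then choose, in this order, a large integer $r$, a small $\zeta>0$, and a large integer $N$. All of these stay constant as $m\to\infty$ through multiples of $q^N$. Put
\[
R=I(p),\qquad D=e^{Rr}\in[1,2^r],\qquad C=e^{2/\epsilon},\qquad k=qN.
\]

\paragraph{Users and items.}
Give each user an address in $[q]^N$, using all addresses equally often. A \emph{window} is the set of users whose address has a given value in a given coordinate. There are $k$ windows, each of size $m/q$. Every user lies in $N$ of them, one for each coordinate.

An item is a pair $x=(U,\sigma)$, where $U$ is a window and $\sigma\in\{\pm1\}^U$ satisfies $|\avg_U\sigma|\le\epsilon$. Hence $n\le k2^{m/q}$. User $i$ \emph{likes} $(U,\sigma)$ if $i\in U$ and $\sigma_i=+1$. Let $\Omega_i$ be the set of items that she likes.

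\paragraph{The reference instance.}
A \emph{pattern} is a pair $h=(J,b)$ with $J=(j_1,\dots,j_r)\in[m]^r$ and $b\in\{\pm1\}^r$. Expectations over $h$ or $J$ are uniform, and $\sigma_J$ denotes $(\sigma_{j_1},\dots,\sigma_{j_r})$. For $x=(U,\sigma)$ let
\[
L_x(J,b)=(2q)^r\cdot\mathbf{1}[J\in U^r\text{ and }b=\sigma_J],
\]
so that $\E_hL_x(h)=1$. Define
\begin{align*}
z_h(S)&=\frac1{ND}\sum_{x\in S}L_x(h), & G(S)&=D\cdot\E_h\big[1-e^{-z_h(S)}\big],\\
F(S)&=1-e^{-G(S)}, & \Gamma(S)&=\epsilon\ln(1+|S|/N).
\end{align*}
The functions $G$, $F$ and $\Gamma$ are monotone and submodular, and $G(\{x\})\le1/N$. In the reference instance, user $i$ has the function
\[
f_i(S)=f(S\cap\Omega_i),\qquad\text{where } f=\min\{1,F+\Gamma\}.
\]
We first bound the optimum of this instance.

\begin{lemma}\label{lem:ref}
If $r$ is large enough in terms of $p,\epsilon,q$, then the reference instance has $OPT\le(1-e^{-p}+9\epsilon)m$.
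\end{lemma}
\emph{Proof:} Fix a set $A$ of users and a set $S$ of at most $k$ items. Let $\alpha\in\{\pm1\}^m$ equal $+1$ exactly on $A$, and let $\bar\alpha$ be its average. Each item is liked by at most $m/q$ users, so
\begin{equation}\label{eq:size}
\sum_{i\in[m]}|S\cap\Omega_i|/N\le m.
\end{equation}
We divide the items $(U,\sigma)$ into three classes.

The first class consists of the items with $\avg_U\alpha>\bar\alpha+\epsilon$. The conditional expectations of $\alpha-\bar\alpha$ given the different address coordinates are orthogonal. Bessel's inequality gives $\frac1q\sum_U(\avg_U\alpha-\bar\alpha)^2\le1$, so these items lie on at most $q/\epsilon^2$ windows. A $q^{-r}$ fraction of all patterns lies in a given window. Thus every set $Z$ of such items has
\[
G(Z)\le(q/\epsilon^2)(2/q)^r\le\epsilon.
\]

The second class consists of the other items for which $\sigma$ agrees with $\alpha$ on more than a $p+2\epsilon$ fraction of $U$. Let $\mathcal H$ be the set of patterns $(J,b)$ in which $b$ agrees with $\alpha_J$ in at least $(p+\epsilon)r$ places. The Chernoff bound gives $\Pr[h\in\mathcal H]\le e^{-rI(p+\epsilon)}$. For $x$ in this class, Hoeffding's inequality gives $\E_h[L_x(h)\mathbf 1[h\notin\mathcal H]]\le e^{-2\epsilon^2r}$. We bound $1-e^{-z}$ by $1$ on $\mathcal H$ and by $z$ elsewhere. Every set $Z$ of such items then has
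\[
G(Z)\le e^{-r(I(p+\epsilon)-I(p))}+e^{-2\epsilon^2r}|Z|/N\le\epsilon+\epsilon|Z|/N.
\]

For an item of the remaining class, the number of users in $A$ who like it is
\[
\frac mq\cdot\avg_U\frac{(1+\alpha)(1+\sigma)}4\le\frac m{4q}(2p+\bar\alpha+6\epsilon).
\]
Subadditivity of $G$ and (\ref{eq:size}) now give
\[
\sum_{i\in A}G(S\cap\Omega_i)\le2\epsilon|A|+\epsilon m+\frac m4(2p+\bar\alpha+6\epsilon).
\]

Given a feasible pair, assign every user to her better candidate and add this inequality for the two groups. The two terms $\bar\alpha$ cancel, so the users' average value of $G$ is at most $p+7\epsilon$. By Jensen's inequality, their average value of $F$ is at most $1-e^{-p}+7\epsilon$. By (\ref{eq:size}), the terms $\Gamma$ contribute at most $2\epsilon m$ in total. $\Box$

\medskip
Next we plant a solution. Call $a\in\{\pm1\}^m$ \emph{balanced} if $|\avg_Ua|\le\epsilon$ for every window $U$. For any $a\in\{\pm1\}^m$, let
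\[
P_a=\{(U,\sigma)\in\Omega:\sigma=a|_U\},\qquad \mu_a(S)=\E_J\big[e^{-z_{(J,a_J)}(S)}\big].
\]
The quantity $\mu_a(S)$ measures how much of the patterns of $a$ is left uncovered by $S$. It is nonincreasing in $S$. We call $S$ \emph{quiet} for $a$ if $|S\cap P_a|\le\zeta N$ and $\mu_a(S)\ge1-\epsilon$.

\begin{lemma}\label{lem:plant}
Let $\zeta$ be small enough in terms of $p,\epsilon,q,r$, and let $N$ be large enough in terms of these and $\zeta$. Let $a$ be balanced with $a_i=+1$. Then there is a monotone submodular function $f^*:2^{\Omega_i}\to[0,1]$ such that
\begin{enumerate}
\item $f^*(P_a\cap\Omega_i)\ge1-5\epsilon$, and
\item $f^*(S)=f(S)$ whenever $S$ is quiet for $a$ or $|S|\ge CN$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Put $P=P_a\cap\Omega_i$ and $\mu=\mu_a$. The set $P$ has $N$ items, one on each window containing $i$. For $S\subseteq\Omega_i$, write $X=S\setminus P$ and $y=|S\cap P|/N$. Until the last step we work on the down-closed family
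\[
\mathcal D=\{S\subseteq\Omega_i:|X|\le(C+1)N\},
\]
and consider only differences all of whose sets belong to $\mathcal D$. Constants in $O(\cdot)$ depend only on $p,\epsilon,q,r$. Those in $O_\zeta(\cdot)$ may also depend on $\zeta$. None depends on $N$ or $m$.

\smallskip\noindent\emph{Step 1: averaging the planted items.}
Let $\bar L_x(J,b)=2^r\mathbf 1[b=a_J]$ for $x\in P$, and let $\bar L_x=L_x$ for $x\notin P$. Define $\bar G$ and $\bar F$ as before, with $\bar L$ in place of $L$. With $K=2^r/D$, the definitions give
\begin{equation}\label{eq:bar}
\bar G(S)=G(X)+\mu(X)u(y),\qquad\text{where } u(y)=\frac{1-e^{-Ky}}K\le y.
\end{equation}
Put $\Xi=F-\bar F$. We claim that some function $Q$ on $\mathcal D$ satisfies
\begin{gather}
|\Xi|\le Q,\qquad|\Delta_x\Xi|\le\Delta_xQ,\qquad|\Delta_{xx'}\Xi|\le\Delta_{xx'}Q\quad\text{for all }x,x',\label{eq:dom}\\
Q=O(N^{-1/2}),\qquad\Delta_xQ=O(N^{-3/2})\quad\text{for }x\notin P.\label{eq:small}
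\end{gather}

To prove this, extend $G,\bar G,F,\bar F,\mu$ to vectors $t\in\mathbb R^{\Omega_i}$ by setting $z_h(t)=\sum_xt_xL_x(h)/D$, and likewise with $\bar L$. A set $S$ corresponds to $t=\mathbf 1_S/N$. These extensions are entire functions. For a power series $g$, let $[g]$ be the series of the absolute values of its coefficients. We take $Q=[\Xi]$. Every monomial has nonnegative values and differences on sets, which proves (\ref{eq:dom}).

Let $M=(2q)^r$ and $|t|=\sum_xt_x$. We have
\[
G(t)=\sum_{d\ge1}\frac{(-1)^{d+1}D^{1-d}}{d!}\sum_{x_1,\dots,x_d}\E_h[L_{x_1}\cdots L_{x_d}]\,t_{x_1}\cdots t_{x_d}.
\]
Hence $[G]$, and similarly $[\bar G]$, is bounded coefficientwise by $e^{M|t|}$. The identity $\Xi=(G-\bar G)\int_0^1e^{-sG-(1-s)\bar G}\,ds$ then gives
\[
Q(t)\le[G-\bar G](t)\cdot\exp(e^{M|t|})\qquad\text{for }t\ge0.
\]

For $x=(U,a|_U)\in P$, let $\omega_x(J)=q^r\mathbf 1[J\in U^r]-1$. These $N$ functions depend on different address coordinates. They are therefore independent, with mean zero and variance at most $q^r$. For any function $\phi$ from patterns to $[0,1]$, the Bessel and Cauchy--Schwarz inequalities give
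\begin{equation}\label{eq:bessel}
\sum_{x\in P}\big|\E_h[(L_x-\bar L_x)\phi]\big|=\sum_{x\in P}\big|\E_J[\omega_x(J)\phi(J,a_J)]\big|\le\sqrt{q^rN}.
\end{equation}
Write $\prod_sL_{x_s}-\prod_s\bar L_{x_s}$ as a telescoping sum of $d$ terms. Term $s$ is $L_{x_s}-\bar L_{x_s}$ times a function with values in $[0,M^{d-1}]$ that is determined by the other $d-1$ items. The term vanishes unless $x_s\in P$. Suppose that $t\ge0$ and that $t_x\le1/N$ for $x\in P$. Summing first over $x_s$ with (\ref{eq:bessel}), we get
\[
[G-\bar G](t)\le\sum_{d\ge1}\frac d{d!}(M|t|)^{d-1}\sqrt{q^r/N}=e^{M|t|}\sqrt{q^r/N}.
\]
So $Q(t)=O(N^{-1/2})$ for all such $t$ with $|t|\le C+3$. Finally, $Q$ is nonnegative and convex in each variable on $t\ge0$. For $x\notin P$ this yields $\Delta_xQ(S)\le\frac1NQ(\mathbf 1_S/N+\mathbf 1_x)=O(N^{-3/2})$. This proves (\ref{eq:small}).

\smallskip\noindent\emph{Step 2: making the averaged items valuable.}
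Fix a nondecreasing, twice continuously differentiable $\chi:[0,1]\to[1-3\epsilon,1]$ with $\chi(s)=s$ for $s\ge1-2\epsilon$. Put $\tilde\mu=\chi(\mu(X))$ and $\lambda=1-4\epsilon$, and define
\[
\Phi(S)=1-e^{-G(X)-\tilde\mu\,u(\min\{y,3\zeta\})}+\lambda e^{-G(X)}(y-3\zeta)_+\ \ge0.
\]
By (\ref{eq:bar}), $\Phi=\bar F$ whenever $y\le3\zeta$ and $\mu(X)\ge1-2\epsilon$.

The slope of $\Phi$ in $y$ is $e^{-G(X)}\tilde\mu e^{-\tilde\mu u(y)}e^{-Ky}$ for $y<3\zeta$, and $\lambda e^{-G(X)}$ for $y>3\zeta$. Take $\zeta\le\epsilon/4$ so small that $(1-3\epsilon)e^{-3(K+1)\zeta}\ge\lambda$. The slope is then positive and nonincreasing in $y$. It is also nonincreasing in $X$: as $X$ grows, $G$ increases and $\tilde\mu$ decreases, and $s\mapsto se^{-su}$ is increasing on $[0,1]$ for $u\le1$. Hence
\begin{equation}\label{eq:phiP}
\Delta_x\Phi\ge0\quad\text{and}\quad\Delta_{xx'}\Phi\le0\qquad\text{for }x\in P\text{ and all }x'.
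\end{equation}
For the other differences, fix $y$, put $u_0=u(\min\{y,3\zeta\})\le3\zeta$, and write
\[
\Phi=\Big(1-e^{-G(X)}\big(1-\lambda(y-3\zeta)_+\big)\Big)+e^{-G(X)}\big(1-e^{-\tilde\mu u_0}\big).
\]
The first summand is monotone and submodular in $X$. The first and second partial derivatives of $G$ and $\mu$ are at most $M^2$ in absolute value on $t\ge0$, so those of the second summand are $O(\zeta)$. Therefore
\begin{equation}\label{eq:phiX}
\Delta_x\Phi\ge-O(\zeta/N)\quad\text{and}\quad\Delta_{xx'}\Phi\le O(\zeta/N^2)\qquad\text{for }x,x'\notin P.
\end{equation}

\smallskip\noindent\emph{Step 3: restoring exact agreement.}
We add $\Xi$ back, and use $Q$ to cancel its second differences wherever $\Phi\ne\bar F$. Define
\[
\theta(S)=\Big(\frac y\zeta-2\Big)_+^3+\Big(\frac{1-\epsilon-\mu(X)}\epsilon\Big)_+^3,\qquad H=\Phi+\Xi-\theta Q+\Gamma.
\]
The function $\theta$ is nonnegative and monotone. The quantities $\theta$, $N\Delta_x\theta$ and $N^2|\Delta_{xx'}\theta|$ are all $O_\zeta(1)$. Where $\theta<1$ we have $\Phi=\bar F$, and so $\Phi+\Xi=F$. In particular,
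\begin{equation}\label{eq:agree}
H=F+\Gamma\qquad\text{whenever }y\le2\zeta\text{ and }\mu(X)\ge1-\epsilon.
\end{equation}
The product rule for differences reads
\begin{align*}
\Delta_{xx'}(\theta Q)(S)={}&\theta(S+x+x')\,\Delta_{xx'}Q(S)+Q(S)\,\Delta_{xx'}\theta(S)\\
&+\Delta_x\theta(S+x')\,\Delta_{x'}Q(S)+\Delta_{x'}\theta(S+x)\,\Delta_xQ(S).
\end{align*}
The second term is $O_\zeta(N^{-5/2})$ in absolute value, and the other three are nonnegative.

If $\theta(S+x+x')\ge1$, the first term is at least $\Delta_{xx'}\Xi(S)$ by (\ref{eq:dom}), and $\Delta_{xx'}\Phi(S)$ is bounded by (\ref{eq:phiP}) or (\ref{eq:phiX}). Otherwise $\theta<1$ at all four sets, and $\Phi+\Xi$ agrees there with the submodular function $F$. In both cases, including the contribution of $\Gamma$, we obtain
\[
\Delta_{xx'}H\le O(\zeta/N^2)+O_\zeta(N^{-5/2})-\frac\epsilon{(C+3)^2N^2}.
\]
For $x\notin P$, the bounds (\ref{eq:dom}), (\ref{eq:small}) and (\ref{eq:phiX}) give
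\[
\Delta_xH\ge\frac\epsilon{(C+3)N}-O(\zeta/N)-O_\zeta(N^{-3/2}).
\]
Choose $\zeta$ small and then $N$ large. On $\mathcal D$, all second differences of $H$ are then nonpositive, $\Delta_xH\ge0$ for $x\notin P$, and
\begin{equation}\label{eq:eta}
|\Xi-\theta Q|\le\eta:=\frac{\epsilon\zeta}{2(C+3)}.
\end{equation}

\smallskip\noindent\emph{Step 4: monotonicity and large sets.}
For $S\in\mathcal D$, let $H'(S)=\min_{Z\subseteq P\setminus S}H(S\cup Z)$. This function is monotone, since $H$ is monotone in the items outside $P$. Suppose that $S+x+x'\in\mathcal D$, and let $W\supseteq S+x$ and $W'\supseteq S+x'$ attain $H'(S+x)$ and $H'(S+x')$. Then $W\cup W'\in\mathcal D$, so
\[
H(W)+H(W')\ge H(W\cup W')+H(W\cap W')\ge H'(S+x+x')+H'(S).
\]
Thus $H'$ also has nonpositive second differences.

Let $S\in\mathcal D$ be quiet, so that $y\le\zeta$ and $\mu(X)\ge\mu(S)\ge1-\epsilon$. If $|Z|\le\zeta N$, then (\ref{eq:agree}) gives $H(S\cup Z)\ge H(S)$. If $|Z|>\zeta N$, then adding $Z$ raises $\Gamma$ by at least $2\eta$ and does not lower $\Phi$, so (\ref{eq:eta}) gives the same conclusion. Hence $H'(S)=H(S)=F(S)+\Gamma(S)$.

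Define $f^*=\min\{1,H'\}$ on $\mathcal D$ and $f^*=1$ elsewhere. If $|S|\ge CN$, then $\Gamma(S)\ge2$, so $f^*(S)=1=f(S)$. This proves property 2, which includes $f^*(\emptyset)=0$. Differences of $f^*$ at a set of size at least $CN$ vanish, and differences at a smaller set involve only members of $\mathcal D$. Truncation preserves monotone submodularity, so $f^*$ is monotone and submodular everywhere. Finally, $H'(P)=H(P)\ge\lambda(1-3\zeta)-\eta\ge1-5\epsilon$. $\Box$

\medskip
The next lemma supplies the exponent $R=I(p)$.

\begin{lemma}\label{lem:quiet}
Let $r$ be large enough in terms of $\epsilon$, let $N$ be large enough in terms of $\epsilon,q,\zeta$, and let $m$ be large enough in terms of all the constants. For every user $i$ and every $S\subseteq\Omega_i$ with $|S|<CN$, a uniformly random $a\in\{\pm1\}^m$ satisfies
\[
\Pr[S\text{ is not quiet for }a]\le e^{-(R-3\epsilon)m}.
\]
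\end{lemma}
\emph{Proof:} Fix an integer $\tau$ with $(1-1/q)^\tau\le\epsilon$, and take $N\ge\tau/\zeta$. The items of $S\cap P_a$ lie on distinct windows containing $i$. Any $\tau$ such windows cover at least $(1-\epsilon)m$ users. Hence
\begin{equation}\label{eq:few}
\Pr[|S\cap P_a|>\zeta N]\le(CN)^\tau2^{-(1-\epsilon)m}\le(CN)^\tau e^{-(R-\epsilon)m}.
\end{equation}

To bound $\mu_a(S)$, view a pattern as a sequence of $r$ pairs $(j,b)\in[m]\times\{\pm1\}$. For a prefix $g$, let $W(g)$ be the average of $z_h(S)$ over the patterns $h$ that extend $g$. The empty prefix has $W\le C/D$. For a proper prefix $g$ with $W(g)>0$, put
\[
w_g(j,b)=\epsilon+\frac{W(g,(j,b))}{W(g)}.
\]
The average of $w_g$ over all pairs is $1+\epsilon$. By independence and the AM--GM inequality, $\E_a\prod_{j\in[m]}w_g(j,a_j)\le(1+\epsilon)^m\le e^{\epsilon m}$. Apply Markov's inequality and a union bound over the prefixes. Except with probability $(2m)^re^{-(R-2\epsilon)m}$, we have
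\begin{equation}\label{eq:log}
\E_j\ln w_g(j,a_j)\le R-\epsilon\qquad\text{for all such }g.
\end{equation}

Assume (\ref{eq:log}). By Taylor's theorem, there is a constant $K_\epsilon$ such that $s^\gamma\le1+\gamma\ln s+K_\epsilon\gamma^2s$ for all $s\ge\epsilon$ and $0<\gamma\le1/2$. Take $\gamma=\min\{1/2,\epsilon/(6K_\epsilon)\}$, which does not depend on $r$. Since $\E_jw_g(j,a_j)\le2+\epsilon\le3$, we obtain
\[
\E_j\big[W(g,(j,a_j))^\gamma\big]\le W(g)^\gamma\,\E_j\big[w_g(j,a_j)^\gamma\big]\le W(g)^\gamma e^{\gamma(R-\epsilon/2)}.
\]
The inequality between the outer terms also holds when $W(g)=0$. Apply it $r$ times, and use $1-e^{-z}\le z^\gamma$. For large $r$ we get
\[
1-\mu_a(S)\le\E_J\big[z_{(J,a_J)}(S)^\gamma\big]\le(C/D)^\gamma e^{\gamma(R-\epsilon/2)r}=(Ce^{-\epsilon r/2})^\gamma\le\epsilon.
\]
The lemma follows by adding (\ref{eq:few}) to the probability that (\ref{eq:log}) fails. $\Box$

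\medskip
The three lemmas yield our main theorem. It holds even if the number of queries may depend arbitrarily on $k$.

\begin{theorem}\label{thm:lower}
Let $p^*\in(1/2,1]$ and $1\le c<e^{I(p^*)}$. For every constant $d$ and every function $g$, no randomized algorithm for $\textbf{P.0}$ has ratio $1-e^{-p^*}$ and makes at most $g(k)\,c^m(n+m)^d$ queries. In particular, $\base(1-e^{-p^*})\ge e^{I(p^*)}$.
\end{theorem}
\emph{Proof:} Suppose that such an algorithm exists. Choose $p\in(1/2,p^*)$ with $\ln c<R=I(p)$. Then choose $\epsilon$ so small that
\[
\ln c+5\epsilon<R\qquad\text{and}\qquad1-e^{-p}+10\epsilon<(1-5\epsilon)(1-e^{-p^*}).
\]
Take $q\ge\max\{3,d/\epsilon\}$, and take $r,\zeta,N$ as the lemmas require. We let the algorithm finish by evaluating both of its candidates for all users. Since $k$ is constant and $n\le k2^{m/q}$, it makes at most $e^{(R-4\epsilon)m}$ queries for large $m$.

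For a balanced $a$, define the \emph{planted instance} as follows. User $i$ has the function $f^*(S\cap\Omega_i)$, where $f^*$ comes from Lemma \ref{lem:plant} applied to whichever of $a$ and $-a$ equals $+1$ at $i$. The pair $(P_a,P_{-a})$ is feasible, so $OPT\ge(1-5\epsilon)m$.

Fix the random bits of the algorithm and run it on the reference instance. Its queries do not depend on $a$. The planted instance answers a query $(i,S)$ differently only if $S\cap\Omega_i$ has fewer than $CN$ items and fails to be quiet for $a$ or for $-a$. For uniform $a$, Lemma \ref{lem:quiet} bounds the probability that the run contains such a query by $2e^{-\epsilon m}$. By Hoeffding's inequality, a uniform $a$ is balanced with probability $1-o(1)$.

Hence, for a uniformly random balanced $a$, the two runs coincide with probability $1-o(1)$. In that case the output has value at most $(1-e^{-p}+9\epsilon)m$ by Lemma \ref{lem:ref}. In every case it has value at most $m$. Averaging over the random bits, we find a planted instance on which the expected value is at most $(1-e^{-p}+10\epsilon)m<(1-e^{-p^*})OPT$. This is a contradiction. $\Box$

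\section{Algorithm Design for Large $m$}
We now show that Theorem \ref{thm:lower} is nearly tight. Fix $p\in(1/2,1)$ and an optimal pair $(S_1^*,S_2^*)$. By monotonicity we may assume that both sets have exactly $k$ items. In this section a partition is a vector in $\{1,2\}^m$, and $a^*$ assigns each user to her better set in the optimal pair.

Close to the ratio $\rho_1$, the sampling algorithm of \cite{yt} suffices once it is given enough samples. For each sampled partition it runs greedy on the sum of the functions in each group, and it returns the best pair found.

\begin{lemma}\label{lem:sample}
$\base(p\rho_1)\le e^{I(p)}$.
\end{lemma}
\emph{Proof:} Take $p'\in(p,1)$, put $s=\lceil p'm\rceil$, and choose a constant $K$ with $(1-e^{-K})p'\ge p$. Draw $\lceil K2^m/\binom ms\rceil=e^{I(p')m+o(m)}$ uniform partitions. With probability at least $1-e^{-K}$, one of them agrees with $a^*$ on exactly $s$ users. For the first such partition, the set $A$ of these users is a uniformly random set of size $s$. By the greedy guarantee \cite{nwf}, the resulting pair has value at least $\rho_1\sum_{i\in A}f_i(S^*_{a^*_i})$, whose expectation is at least $p'\rho_1OPT$. So the ratio is at least $p\rho_1$. Now let $p'$ tend to $p$. $\Box$

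\medskip
For smaller ratios we keep a list of hypotheses about the optimum. Fix a small $\epsilon>0$. If $k\le1/\epsilon$, polynomially many queries solve the problem exactly, so assume that $k>1/\epsilon$. Let $B=\max_{i,x}f_i(\{x\})\le OPT$, which we may assume to be positive.

A \emph{hypothesis} is a pair $(a,v)$, where $a\in\{1,2\}^m$ and each $v_i$ is a multiple of $\epsilon B/m$ in $[0,kB]$. Its \emph{total} is $\sum_iv_i$. It is \emph{consistent} at a set $S$ if there are sets $O_1,O_2$ of exactly $k$ items with
\[
f_i(S)+\sum_{x\in O_{a_i}}\Delta_xf_i(S)\ge v_i\qquad\text{for all }i\in[m].
\]
Consistency at $S$ can be decided for all hypotheses at once with $m(n+1)$ queries. The \emph{true hypothesis} consists of $a^*$ and the values $f_i(S^*_{a_i^*})$ rounded down. Its total is at least $(1-\epsilon)OPT$. By monotonicity and submodularity, it is consistent at every set.

A \emph{noisy copy} of $a$ is a random $Y\in\{1,2\}^m$ with $Y_i=a_i$ with probability $p$, independently for all $i$. Given a distribution $\nu$ on hypotheses, let $\nu_Y$ be the conditional distribution of $(a,v)\sim\nu$ given its noisy copy $Y$. Put
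\[
\Lambda=e^{I(p)m+\sqrt{m/\epsilon}},\qquad\delta=\epsilon/\Lambda,\qquad T=\Big\lceil\frac{m\ln(2+2km/\epsilon)}{\epsilon\delta}\Big\rceil.
\]
The \textsf{Elimination-based Algorithm} is listed in Algorithm \ref{alg}. There are polynomially many possible totals, so it makes $e^{I(p)m+o(m)}\mathrm{poly}(n,m)$ queries. We make no such claim about its running time.

\begin{algorithm}[hptb]
\caption{\textsf{Elimination-based Algorithm}}
\label{alg}
\begin{algorithmic}[1]
\FOR{each possible total $V$}
\STATE $\mathcal V\leftarrow$ the set of all hypotheses with total $V$
\FOR{$T$ rounds, as long as $\mathcal V\ne\emptyset$}
\STATE let $\nu$ be uniform on $\mathcal V$; draw $(a,v)\sim\nu$ and a noisy copy $Y$ of $a$
\FOR{$(c,c')\in\{1,2\}^2$}
\STATE $C_{cc'}\leftarrow\emptyset$
\FOR{$s=1,\dots,k$}
\STATE mark all hypotheses in $\mathcal V$ that are inconsistent at $C_{cc'}$
\STATE draw a fresh hypothesis from $\nu_Y$
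\IF{it is consistent at $C_{cc'}$, with sets $O_1,O_2$}
\STATE add to $C_{cc'}$ a uniform item of $O_c$ if $s\le k/2$, and of $O_{c'}$ otherwise
\ENDIF
\ENDFOR
\ENDFOR
\STATE evaluate the pairs $(C_{11},C_{22})$ and $(C_{12},C_{21})$
\STATE delete the marked hypotheses from $\mathcal V$
\ENDFOR
\ENDFOR
\RETURN the best pair evaluated
\end{algorithmic}
\end{algorithm}

We first analyze an idealized round in which no hypothesis is marked. Fix $\nu$ and a user $i$. For $c\in\{1,2\}$, let
\[
\pi_c=\Pr[a_i=c\mid Y],\qquad w_c=\E\big[v_i\mathbf 1[a_i=c]\mid Y\big].
\]
Consider the solution of $\varphi(0)=0$ with $\dot\varphi=w_c-\pi_c\varphi$ on $[0,1/2]$ and $\dot\varphi=w_{c'}-\pi_{c'}\varphi$ on $[1/2,1]$. Let $\varphi_{cc'}=\varphi(1)$, and put
\[
M_i=\max\{\varphi_{11},\varphi_{22}\},\qquad M'_i=\max\{\varphi_{12},\varphi_{21}\}.
\]

\begin{lemma}\label{lem:ideal}
For every distribution $\nu$ and every user $i$,
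\begin{align}
\E M_i&\ge(1-e^{-p}-0.0198)\,\E v_i,\label{eq:A}\\
\E\big[\tfrac15M_i+\tfrac45M'_i\big]&\ge\big(\rho_0+0.095\,(p-\tfrac12)\big)\E v_i.\label{eq:B}
\end{align}
\end{lemma}
\emph{Proof:} We begin with (\ref{eq:A}). Let $\psi(t)=t/(1-e^{-t})$ and $\kappa=1/(e-1)$. We have $\psi(0)=1$, $\psi'(0)=1/2$, $\psi(1)=1+\kappa$, and $0\le\psi''\le1/6$ on $[0,1]$. Hence, on this interval,
\begin{equation}\label{eq:psi}
1+t/2\le\psi(t)\le1+\kappa t\le\psi(t)+t(1-t)/12.
\end{equation}
In particular, $\varphi_{cc}=w_c/\psi(\pi_c)\ge w_c/(1+\kappa\pi_c)$.

Condition on all coordinates of $Y$ other than $Y_i$. Under this conditioning, let $W_c=\E[v_i\mathbf 1[a_i=c]]$ and $\Pr[a_i=1]=(1+u)/2$. By symmetry we may assume that $u\ge0$. With $\beta=2p-1$, Bayes' rule gives
\begin{align*}
s&:=\Pr[a_i=1\mid Y_i=1]=\frac{p(1+u)}{1+\beta u},\\
t&:=\Pr[a_i=2\mid Y_i=2]=\frac{p(1-u)}{1-\beta u}\le p.
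\end{align*}
For every $\lambda\in[0,1]$, the conditional expectation of $M_i$ is at least
\[
\frac{pW_1}{1+\kappa s}+(1-\lambda)\frac{(1-p)W_1}{1+\kappa(1-t)}+\lambda\frac{pW_2}{1+\kappa t}.
\]
Put $p'=p+0.054$, $\rho=p/(1+\kappa p')$ and $\lambda=(1+\kappa t)/(1+\kappa p')$. The coefficient of $W_2$ is then $\rho$. The coefficient of $W_1$ is at least $\rho$ exactly when
\begin{equation}\label{eq:coef}
A_1(s-p')\le A_2(p'-t),
\end{equation}
where $A_1=p(1+\kappa(1-t))$ and $A_2=(1-p)(1+\kappa s)$. Let $\omega=\sqrt{1-\beta^2}$. Substituting for $s$ and $t$, the terms containing $\kappa$ cancel in
\[
A_1(s-p)-A_2(p-t)=\frac{\beta(1-\beta^2)u(1-u)}{2(1-\beta^2u^2)}\le\frac{\omega^2}4\sqrt{\frac{1-\omega}{1+\omega}}<0.054.
\]
The first inequality follows from $1-\beta^2u^2-2(1+\omega)u(1-u)=(1-(1+\omega)u)^2$. For the second, the maximum is at $\omega=(\sqrt{17}-1)/4$. Since $A_1+A_2\ge1$, we obtain (\ref{eq:coef}), and so $\E M_i\ge\rho\,\E v_i$. By (\ref{eq:psi}),
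\[
1-e^{-p}-\rho\le\frac{p^2(1-p)}{12(1+p/2)^2}+\frac{0.054\,\kappa p}{(1+\kappa p)^2}\le0.0072+0.0126,
\]
where the two terms are largest at $p=\sqrt{13}-3$ and $p=1$, respectively. This proves (\ref{eq:A}).

For (\ref{eq:B}), fix $Y$. Put $W=w_1+w_2$ and $\gamma=\rho_1-\rho_0=0.2386\ldots$. We claim that
\begin{equation}\label{eq:point}
\tfrac15M_i+\tfrac45M'_i\ge\rho_0W+\tfrac\gamma5|w_1-w_2|.
\end{equation}
Let $\alpha_c=w_c/\pi_c$, and set $\alpha_c=\alpha_{3-c}$ if $\pi_c=0$. By symmetry assume that $\alpha_2\ge\alpha_1$. Put $\xi=(\alpha_2-\alpha_1)\pi_2$, so that $W=\alpha_1+\xi$. Solving the differential equation gives
\[
\varphi_{cc}=\alpha_c(1-e^{-\pi_c}),\qquad\varphi_{12}=\alpha_1\rho_0+(\alpha_2-\alpha_1)(1-e^{-\pi_2/2}).
\]
By concavity, $\varphi_{12}\ge\rho_0W$ always holds. If $\pi_2\le1/2$, then $\varphi_{12}\ge\rho_0W+0.048\,\xi$, because $2(1-e^{-1/4})>\rho_0+0.048$. Concavity also gives $1-e^{-\pi}\ge2\rho_0\pi$ on $[0,1/2]$ and $1-e^{-\pi}\ge\rho_0+\gamma(2\pi-1)$ on $[1/2,1]$. There are three cases.
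\begin{itemize}
\item If $\pi_2\ge1/2$, then $w_2\ge w_1$ and
\[
\varphi_{22}\ge(\rho_0+\gamma)w_2+(\rho_0-\gamma)\alpha_2\pi_1\ge\rho_0W+\gamma(w_2-w_1).
\]
\item If $\pi_2<1/2$ and $w_2\ge w_1$, then $\varphi_{22}\ge2\rho_0w_2\ge\rho_0W+\gamma(w_2-w_1)$.
\item If $\pi_2<1/2$ and $w_1>w_2$, then
\[
\varphi_{11}\ge\alpha_1\big(\rho_0+\gamma(\pi_1-\pi_2)\big)=\rho_0W+\gamma(w_1-w_2)-(\rho_0-\gamma)\xi.
\]
The gain in $\varphi_{12}$ covers the last term, since $\rho_0-\gamma<4\cdot0.048$.
\end{itemize}
This proves (\ref{eq:point}). Finally, $\E W=\E v_i$ and $\E|w_1-w_2|\ge\E[w_{Y_i}-w_{3-Y_i}]=(2p-1)\E v_i$. As $2\gamma/5>0.095$, inequality (\ref{eq:B}) follows. $\Box$

\medskip
It remains to show that most rounds are close to ideal.

\begin{lemma}\label{lem:alg}
Algorithm \ref{alg} has ratio at least
\[
\max\big\{1-e^{-p}-0.0198,\ \rho_0+0.095\,(p-\tfrac12)\big\}-O(\epsilon).
\]
\end{lemma}
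\emph{Proof:} Let $V$ be the total of the true hypothesis. This hypothesis is never deleted, so all $T$ rounds for $V$ take place. Let $\mathcal K$ be the set of hypotheses marked in a round.

Fix the history before the round and its vector $Y$. Let $\ell_i$ be the conditional expectation of $\sum_{(a,v)\in\mathcal K}\nu_Y(a,v)\,v_i$. Consider a step with current set $S$ that uses side $c$. If the drawn hypothesis is consistent at $S$ and has $a_i=c$, then user $i$ gains at least $(v_i-f_i(S))/k$ in expectation. Otherwise she gains at least $0$. Every hypothesis that is inconsistent at $S$ belongs to $\mathcal K$. So the set $S'$ after the step satisfies
\[
\E f_i(S')\ge(1-\pi_c/k)\,\E f_i(S)+w_c/k-\ell_i/k.
\]
Without the last term, this is Euler's method with step $1/k$ for the equation that defines $\varphi_{cc'}$. Therefore
\[
\E f_i(C_{cc'})\ge\varphi_{cc'}-\ell_i-O\big((w_1+w_2)/k\big).
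\]
Summed over all users, $w_1+w_2$ gives $V$, and $\ell_i$ gives $V\,\E\nu_Y(\mathcal K)$. The expectation of a maximum is at least the maximum of the expectations. We now average over $Y$ and the history, and apply Lemma \ref{lem:ideal}. If $\rho$ denotes the maximum in the statement, the better pair of the round has expected value at least
\begin{equation}\label{eq:round}
\big(\rho-O(\epsilon)-\E\nu_Y(\mathcal K)\big)V.
\end{equation}

Call a round \emph{large} if $\nu(\mathcal K)>\delta$. Initially $|\mathcal V|\le(2+2km/\epsilon)^m$, and each large round multiplies $|\mathcal V|$ by less than $1-\delta$. Hence at most $\epsilon T$ rounds are large.

The variable $\ln(2^m\Pr[Y\mid a])$ is a sum of $m$ independent terms, each with mean $I(p)$ and variance $p(1-p)\ln^2\frac p{1-p}\le1$. By Chebyshev's inequality, the triples $(a,v,Y)$ with $\Pr[Y\mid a]>\Lambda2^{-m}$ have total probability at most $\epsilon$. Given the history, it follows that
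\begin{align*}
\E\big[\nu_Y(\mathcal K)\mathbf 1[\nu(\mathcal K)\le\delta]\big]
&=\sum_y\E\Big[\mathbf 1[\nu(\mathcal K)\le\delta]\sum_{(a,v)\in\mathcal K}\nu(a,v)\Pr[y\mid a]\ \Big|\ Y=y\Big]\\
&\le\epsilon+\Lambda\delta=2\epsilon.
\end{align*}
So the average of $\E\nu_Y(\mathcal K)$ over the $T$ rounds is at most $3\epsilon$. The lemma follows from (\ref{eq:round}) and $V\ge(1-\epsilon)OPT$. $\Box$

\medskip
Lemma \ref{lem:sample} and Lemma \ref{lem:alg}, with $\epsilon$ small enough in terms of $p$, give our upper bound.

\begin{theorem}\label{thm:upper}
Let $p\in(1/2,1)$. Then $\base(\rho)\le e^{I(p)}$ for
\[
\rho=\max\Big\{1-e^{-p}-0.02,\ \ \rho_0+\frac{p-1/2}{11},\ \ p\rho_1\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
We have $\base(\rho_1)=2$. For all $\rho\in(\rho_0,\rho_1]$,
\[
2e\,(\rho-\rho_0)^2\le\ln\base(\rho)\le484\,(\rho-\rho_0)^2.
\]
As $\delta$ decreases to $0$, we have $2-\base(\rho_1-\delta)=\Theta(\delta\ln(1/\delta))$.
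\end{corollary}
\emph{Proof:} The first claim combines Theorem \ref{thm:lower} with the enumeration algorithm of \cite{yt}, which has ratio $\rho_1$ and makes $2^m\mathrm{poly}(n,m)$ queries.

For the second claim we use the standard bounds $2(p-\frac12)^2\le I(p)\le4(p-\frac12)^2$. If $\rho=1-e^{-p}$, then $p-\frac12\ge\sqrt e\,(\rho-\rho_0)$, so Theorem \ref{thm:lower} gives the lower bound. For the upper bound, apply Theorem \ref{thm:upper} with $p=\frac12+11(\rho-\rho_0)$ if this is less than $1$, and use enumeration otherwise.

For the last claim, both equations $1-e^{-p}=\rho_1-\delta$ and $p\rho_1=\rho_1-\delta$ give $1-p=\Theta(\delta)$. In both cases $2-e^{I(p)}=\Theta(\delta\ln(1/\delta))$. $\Box$

\paragraph{Discussion on Three or More Candidates}
With $l$ candidates, the algorithm of \cite{yt} enumerates $l^m$ partitions. Their groups are all among the $2^m$ subsets of users, so one greedy run per subset suffices. No further saving in the base is possible.

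\begin{theorem}
For every fixed number $l\ge2$ of candidates, the optimal base for ratio $1-1/e$ is exactly $2$.
\end{theorem}
\emph{Proof:} For the upper bound, run greedy on $\sum_{i\in A}f_i$ for each $A\subseteq[m]$, evaluate the resulting sets for all users, and return the best $l$ of them. The sets computed for the groups of an optimal partition already have value at least $\rho_1OPT$.

For the lower bound, fix $p<1$ and take the instances from the proof of Theorem \ref{thm:lower}. We add $l-2$ users, each with $2^{m/q}$ private items that nobody else values. In the reference instance, a new user values a set of $s$ of her own items at
\[
6m\cdot\min\{1-\epsilon,\ 1-(1-1/k)^s\},
\]
and she values no other items. In the planted instance, she has a hidden, uniformly random set of $k$ private items. If $j$ of the $s$ items are hidden ones and $j'=(j-2q)_+$, her value is
\[
6m\cdot\min\big\{1-\epsilon,\ 1-(1-1/k)^{s-j'}(1-j'/k)\big\}.
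\]
The subtracted term is a product of a function of $s-j$ and a function of $j$, both nonnegative, nonincreasing and convex. So her function is monotone and submodular. For $N\ge2/\epsilon$, her hidden set has value $6m(1-\epsilon)$. The planted optimum is therefore at least $(6(l-2)+1)(1-5\epsilon)m$.

Her two functions agree if $j\le2q$ or $s\ge k\ln(1/\epsilon)$. Thus a fixed query distinguishes them with probability $O(4^{-m})$, and the two runs of the algorithm still coincide with probability $1-o(1)$.

It remains to bound the reference optimum. For large $N$, a new user receives at most $6m(\rho_1+\epsilon)$. She falls short of this by at least $6m/(ek)>2m/k$ for each of the $k$ places in her favorite candidate that does not hold one of her items. If two new users have the same favorite, they lose at least $2m$ together, which exceeds the total value of the original users.

Otherwise the new users have $l-2$ different favorites. An original item contributes at most $(m/q)(1+\epsilon)/N\le2m/k$ to all original users together. So the original items in these favorites contribute no more than the new users lose. Without those items, the original users have only two useful candidates, and Lemma \ref{lem:ref} applies. In both cases the reference optimum is at most
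\[
\big(6(l-2)(\rho_1+\epsilon)+1-e^{-p}+9\epsilon\big)m.
\]
Since $1-e^{-p}<\rho_1$, the quotient of the two optima is bounded by a constant below $\rho_1$ when $\epsilon$ is small. As in Theorem \ref{thm:lower}, ratio $\rho_1$ thus needs base at least $e^{I(p)}$. Letting $p$ tend to $1$ completes the proof. $\Box$

\end{document}
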